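# The Sample Complexity of Graph Structure Learning from Privatized Discrete Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data publisher can protect a table by adding Gaussian noise of known variance $\sigma^2$ to every entry. A user can then estimate each of its covariances to constant accuracy from $O(\sigma^4\log p)$ records, where $p$ is the number of variables. This is enough to recover the graph of a sparse, well-conditioned Gaussian model. We ask whether it is enough for binary data, for which the covariance is again a sufficient statistic. It is not. For Ising models of maximum degree four with bounded couplings, every estimator needs $\sigma^4\min\{p,\sigma^4\}$ privatized records, up to logarithmic factors. The bound assumes nothing about computation, and it holds even if all edges but one are known. Up to logarithmic factors, it is attained for degrees four to six at every noise level, and for every fixed degree when $\sigma^4\ge p$. In contrast, $O(\sigma^4\log p)$ records suffice for degree three, or when the couplings lie in a fixed finite set.

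## 1 Introduction

Open data is useful only if the analyses it was released for survive its privacy protection. Guo et al. [1] study this issue for graph structure learning. Their publisher releases $\tilde X=X+E$, where $E$ is continuous or discrete Gaussian noise. Their user subtracts the noise variance from the sample covariance and obtains an unbiased graphical lasso objective. They apply the same procedure to continuous and to discrete data.

Unbiasedness does not say how many records are needed. For sparse Gaussian models with bounded spectrum, $O(\sigma^4\log p)$ records suffice [2]. One might expect the same for the Ising model, the basic discrete graphical model. Its log-likelihood is also linear in the sample covariance, so it can be debiased in the same way. Without noise, $O(\log p)$ records recover its graph [3, 4].

This leads to our question: **does the same privacy noise cost as many records for discrete data as for continuous data?**

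We make three contributions, summarized in Table 1. First, we prove that binary data can cost an additional factor of about $\min\{p,\sigma^4\}$, whatever estimator is used. Second, we give matching estimators. Third, we show that the additional factor requires both degree at least four and couplings that are not confined to a fixed finite set.

**Table 1.** Privatized records needed to recover a bounded-degree graph. The notation $\tilde\Theta$ hides powers of $\log p$.

| Model | Records | Source |
|---|---|---|
| Gaussian, bounded spectrum | $O(\sigma^4\log p)$ | [2] |
| Ising, degree at most 3 | $O(\sigma^4\log p)$ | Theorem 2 |
| Ising, couplings in a fixed finite set | $O(\sigma^4\log p)$ | Theorem 2 |
| **Ising, degree 4, 5 or 6** | $\tilde\Theta(\sigma^4\min\{p,\sigma^4\})$ | Theorems 1, 2 |
| **Ising, any degree $\ge4$, with $\sigma^4\ge p$** | $\tilde\Theta(\sigma^4p)$ | Theorems 1, 2 |

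## 2 Related Work

**Graphical models under noise.** The closest work is by Goel, Kane and Klivans [5]. They learn Ising models from $O(\log p)$ records with independently flipped or missing entries. Their constant depends on the noise level, and they ask for a better dependence. Nikolakakis, Kalogerias and Sarwate [6] determine optimal rates for trees, which are logarithmic in $p$. We know of no earlier lower bound in which independent noise forces a polynomial dependence on $p$, in addition to the factor $\sigma^4$, for bounded degree and bounded couplings.

**Learning from sufficient statistics.** Recovering parameters from sufficient statistics is computationally hard in general [7, 8]. Jayakumar et al. [9] show that moments of higher order restore tractability. Our lower bound is of a different kind: the user sees all the noisy records and has unlimited computing time.

**Private structure learning.** A trusted curator can learn a bounded-degree Ising graph from $O(\log p)$ records under approximate differential privacy [10]. The cost studied here comes from perturbing every entry before publication.

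**Techniques.** The lower bound combines several known tools:

- the comparison of a noisy channel with an erasure channel [11];
- masking of circuits by secret sharing [12], which was linked to noisy leakage in [13];
- ferromagnetic gadgets that act as single spins [14];
- least-squares dual certificates from compressed sensing [15];
- the leftover hash lemma [16].

One of our estimators is a reweighted form of interaction screening [17].

## 3 Preliminaries

### 3.1 Statistical Learning: Ising Graph Estimation

The Ising model with couplings $J$ is the law
$$P_J(x)=Z(J)^{-1}\exp\Big(\sum_{i<j}J_{ij}x_ix_j\Big),\qquad x\in\{\pm1\}^p.$$
Its graph has an edge $ij$ when $J_{ij}\ne0$. Let $\mathcal I(p,d,\alpha,\beta)$ be the class of models of maximum degree at most $d$ with $\alpha\le|J_{ij}|\le\beta$ on every edge. The rows of $X\in\{\pm1\}^{n\times p}$ are independent draws from $P_J$.

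### 3.2 Privatization by Gaussian Noise

The published table is $\tilde X=X+E$. The entries of $E$ are independent. They are either all $\mathcal N(0,\sigma^2)$ or all discrete Gaussian, with mass proportional to $e^{-t^2/(2\sigma^2)}$ at $t\in\mathbb Z$. We assume $\sigma\ge1$. Both laws have mean zero and variance at most $\sigma^2$ [18], and both theorems below hold for either.

**Definition 1 (Sample complexity).** Let $n^*$ be the least $n$ for which some function of $\tilde X$ returns the graph with probability at least $3/4$ for every model in $\mathcal I(p,d,\alpha,\beta)$.

## 4 Threat Model and Privacy Assumptions

As in [1], only the publisher sees $X$. The user is untrusted, knows $\sigma$, and may compute any function of $\tilde X$.

With continuous noise, the release satisfies $\mu$-Gaussian differential privacy ($\mu$-GDP) by the standard analysis of the Gaussian mechanism [19]. Here $\mu=2/\sigma$ if neighboring tables differ in one entry, and $\mu=2\sqrt p/\sigma$ if they differ in one record. We use no other privacy guarantee.

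## 5 Methodology

### 5.1 A Lower Bound for Every Estimator

**Theorem 1 (Cost of privatization).** *Let $\alpha_0=2^{-12}$. There are absolute constants $\beta_0$ and $C$ such that the following holds whenever $m=\min\{p,\sigma^4\}\ge C$.*

*There are graphs $\mathcal G_+,\mathcal G_-$ that differ in one edge, and a prior on the models in $\mathcal I(p,4,\alpha_0,\beta_0)$ with each graph, such that every test between the two graphs has average error at least $0.49$ if*
$$n\le\frac{\sigma^4m}{(\log m)^C}.$$
*In particular, $n^*$ exceeds this bound for all $d\ge4$, $\alpha\le\alpha_0$ and $\beta\ge\beta_0$.*

See Appendix A.1 for the proof, which has three parts.

1. We build a model that evaluates a circuit on a short random seed. Each seed has a label $\pm1$. If the label agrees with the status of the disputed edge, then no three spins reveal that status.
2. We perturb about $m$ couplings, each by about $m^{-1/2}$. This concentrates the model on about $m$ planted seeds, all of which have the right label.
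3. Each planted seed accounts for only about a $1/m$ share of the records. Its label therefore stays hidden until there are about $\sigma^4m$ of them.

### 5.2 Sparse Graph Estimation with Matching Sample Size

**Theorem 2 (Recovery from privatized data).** *Fix $d,\alpha,\beta$. With constants $C$ that depend only on these parameters:*

1. *$n^*\le C\sigma^4p\log p$ for every $d$.*
2. *$n^*\le C\sigma^8\log p$ if $d\le6$.*
3. *$n^*\le C\sigma^4\log p$ if $d\le3$. The same bound holds for every $d$ if the couplings lie in a known finite set, with $C$ depending also on that set.*

See Appendix A.2 for the proof.

The estimator in part 1 follows the approach of [1]: it inserts estimated covariances into the likelihood. The estimator in part 2 also uses fourth moments.

## 6 Privacy-Utility Trade-off

In this section $\alpha\le\alpha_0$ and $\beta\ge\beta_0$ are fixed. Substituting $\sigma=2\sqrt p/\mu$ in the two theorems gives the cost of protecting whole records.

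**Corollary 1.** *If the release is calibrated to $\mu$-GDP for whole records, with $\mu\le1$, then $n^*=\tilde\Theta(p^3/\mu^4)$ for every fixed $d\ge4$. For $d\le3$, $n^*=O(p^2\log p/\mu^4)$.*

For single entries and $4\le d\le6$, the cost is $\tilde\Theta(\min\{p/\mu^4,\,1/\mu^8\})$.

The theorems also determine how accurately the covariance must be known. If entrywise accuracy $\epsilon$ determined the graph, then $C\sigma^4\epsilon^{-2}\log p$ records would suffice (Appendix A.2). For $d\ge4$, Theorem 1 with $\sigma^4=p$ therefore forces $\epsilon\le p^{-1/2}(\log p)^C$. The proof of Theorem 2 shows that accuracy of order $p^{-1/2}$ is enough. In particular, a decoder that matches pair correlations in the maximum norm, such as the one proposed in [3] for unknown couplings, has no tolerance independent of $p$.

Theorem 1 uses only a bound on the Hellinger distance between the two output laws of an entry. Theorem 2 uses only an unbiased estimate of each entry with variance $O(\sigma^2)$. Both therefore also hold for $\varepsilon$-randomized response with $\varepsilon\le 1$, where $\sigma\asymp1/\varepsilon$. They hold as well for entries observed with probability of order $\sigma^{-2}$. These are the two noise models of [5].

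## 7 Conclusion

The same privacy noise can cost many more records for binary data than for Gaussian data, although the covariance is sufficient for both.

For $d\ge7$ and $p\gg\sigma^4$ our bounds do not match, and we do not know whether $\sigma^8\operatorname{polylog}p$ records always suffice. The logarithmic factors are also open. The hard models are engineered and at low temperature, and the constants are large. The theorem therefore limits worst-case guarantees and does not predict performance on a particular dataset.

## Appendix A: Math Proof

### A.1 Proof of Theorem 1

We prove four general lemmas and then construct the priors. Constants $C$ are absolute and may change from line to line. We write TV for total variation distance.

**Lemma 1 (Erasure comparison [11]).** *Let $b$ be a random sign, jointly distributed with $X$. Let $S$ contain each entry of the table independently with probability $\sigma^{-2}$. Then $I(b;\tilde X)\le I(b;S,X_S)$.*

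*Proof.* Let $W_\pm$ be the two output laws of an entry, and let $W_q=qW_++(1-q)W_-$. For both noises, $\int\sqrt{W_+W_-}=e^{-1/(2\sigma^2)}$. Hence $\int(\sqrt{W_+}-\sqrt{W_-})^2\le\sigma^{-2}$.

Cauchy–Schwarz gives $(\sqrt{W_+}+\sqrt{W_-})^2\le W_q/(q(1-q))$. The entropy of $W_q$ therefore satisfies
$$-\partial_q^2H(W_q)=\int\frac{(W_+-W_-)^2}{W_q}\le\frac{\sigma^{-2}}{q(1-q)}.$$
Thus $\sigma^{-2}H(\mathrm{Ber}(q))-H(W_q)$ is concave in $q$. By Jensen's inequality, $I(b;\tilde X_{ij})\le\sigma^{-2}I(b;X_{ij})$ under any joint law.

Apply this conditionally on the outputs of all other entries. It lets us replace the noise by erasure one entry at a time. ∎

The next lemma hides one edge. For a sign $o$ and $y\in\{\pm1\}^3$, put
$$L(o,y)=\prod_{j=1}^3(1+oy_j/4),\qquad g(y)=2(y_1+y_2+y_3)-32y_1y_2y_3.$$
Let $\tau=2^{-12}$. For signs $o,o'$ and $y=(y',y'')\in\{\pm1\}^6$, put
$$\nu_+(y)=2^{-6},\qquad \nu_-(y)=2^{-6}\big(1+\tau g(y')g(y'')\big),$$
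$$F_-=L(o,y')L(o',y''),\qquad F_+=(1+\tau oo')F_-,\qquad \pi_\pm=\tfrac14\nu_\pm F_\pm.$$
Since $g$ is odd and $|g|\le34$, both $\nu_\pm$ are probability laws with dyadic masses.

**Lemma 2 (A hidden edge).** *$\pi_+$ and $\pi_-$ are probability laws on eight signs, and they have the same marginal on any three of them.*

*Proof.* Averaging over uniform signs gives $\mathbb E L=1$ and $\mathbb E[oL]=0$, so $\pi_+$ has mass one. It also gives
$$\mathbb E[gLo]=\tfrac32-\tfrac12=\mathbb E[oLo],\qquad \mathbb E[gLy_j]=\tfrac94-2=\mathbb E[oLy_j].$$
The function $(o-g)L$ is odd, so it is orthogonal to all monomials of degree at most two.

Use subscripts 1 and 2 for the groups $(o,y')$ and $(o',y'')$. Then $\pi_+-\pi_-$ is a multiple of
$$(o-g_1)L_1\cdot o'L_2+g_1L_1\cdot(o'-g_2)L_2.$$
This is orthogonal to monomials of degree at most two. It is even, so it is also orthogonal to those of degree three. ∎

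**Lemma 3 (Masking, after [12]).** *Let $K\ge1$. Let $\mathcal C$ be a Boolean circuit with uniform random inputs, fan-in and fan-out at most two, and output wires that feed no gate. There is a circuit $\mathcal C'$ of fan-in at most two, also with uniform inputs, that simulates $\mathcal C$ and has the following properties.*

1. *Its size is $O(K^3)$ times that of $\mathcal C$, and its fan-out is $O(K)$. Its wiring depends only on the wiring of $\mathcal C$.*
2. *It is divided into cells, and each output is produced by its own decoding cell. Given all wire values of $\mathcal C$, the joint law of the wires entering or lying in any $K$ cells depends only on the outputs decoded by those cells.*
3. *If $f$ gates of $\mathcal C'$ give wrong values, then its output is that of $\mathcal C$ with at most $f$ wrong gates.*

*Proof.* Work over $\mathbb F_2$, and let $s=2K+1$. Represent each wire of $\mathcal C$ as a sum of $s$ shares. The shares of an input are independent uniform bits, each forming its own cell.

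Because $s$ is odd, every binary gate $G$ satisfies
$$G\Big(\sum_ia_i,\sum_ja'_j\Big)=\sum_{i,j}G(a_i,a'_j),$$
and similarly for unary gates. For each term on the right, a *row cell* computes the term and splits it into $s$ uniform pieces with that sum. These pieces form one row of a matrix. A *column cell* adds up one column, producing a share of the gate's output. A decoding cell adds up the shares of an output wire. Properties 1 and 3 follow from this description.

Condition on the wire values of $\mathcal C$. The shares of different wires are then independent and uniform subject to their sums. Given all shares, the matrices are independent and uniform subject to their row and column sums.

Any $K$ cells miss a row and a column of each matrix. Hence every filling of the selected rows and columns with the right sums has the same number of completions. The law of these rows and columns therefore depends only on their own sums.

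Finally, the cells involve at most $2K<s$ shares of any wire that they do not decode. Those shares are independent and uniform. This proves property 2. ∎

The next lemma reduces degrees and couplings. Let $H$ be a multigraph with $M$ vertices and maximum degree at most an integer $D$. It has two special vertices $o,o'$. Each is joined to three ordinary vertices with coupling $\operatorname{artanh}(1/4)$. They may also be joined to each other, with coupling $\operatorname{artanh}\tau$. Every other edge $e$ joins ordinary vertices and has a coupling $\Gamma_e\in[-D,D]$, possibly zero. Let $u$ follow this Ising model. We call its coordinates *logical spins*.

**Lemma 4 (Degree four).** *For $0<\delta<1/2$, there is an Ising model of maximum degree four, with coupling magnitudes in $[\alpha_0,\beta_0]$, that has the following properties.*

1. *Its sites are divided into blocks $V_a$, one for each vertex $a$ of $H$, of size at most $(D\log(M/\delta))^C$. The blocks of $o,o'$ are single sites, which are adjacent exactly when $o,o'$ are adjacent in $H$. The rest of the graph depends neither on that edge nor on $\Gamma$.*
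2. *Its law is within TV distance $\delta$ of the law of $(\zeta_vu_{\kappa_v})_v$. The signs $\zeta_v$ and vertices $\kappa_v$ form a random pattern independent of $u$.*
3. *For $v\in V_a$, the vertex $\kappa_v$ has at most two possible values, called candidates. They are $a$ and the other end of a fixed edge $e(v)$ at $a$.*
4. *The pattern is generated from independent $\pm1$ coins and from further randomness whose law depends neither on $\Gamma$ nor on the edge $oo'$. Site $v$ uses at most two coins. Their means are $C$-Lipschitz functions of $\Gamma_{e(v)}$, with absolute value at most $1-1/C$.*

*Proof.* **The gadget.** Let $T=20D^2$. In $\mathbb Z^2$, take the union of the boxes $[-R,R]^2+(2Rt,0)$ for $t=1,\dots,T$. Call their centers *terminals*, and delete one edge at each terminal. Put coupling $\beta_0$ on the remaining edges, and let $\gamma$ be the resulting law.

Let $\xi$ be the configuration on the box boundaries. Given $\xi$, the terminal spins $x_t$ are independent. By monotonicity, their means $m_t(\xi)$ lie in $[-\rho,\rho]$, where $\rho\le\tanh(3\beta_0)$ is the mean under a plus boundary.

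We use three standard facts about the random-cluster representation [20]:

- spin correlations equal connection probabilities;
- the open edges dominate independent percolation of density $\tanh\beta_0$;
- under a wired boundary, the probability of connecting a point to the boundary decreases as the domain grows.

For large $\beta_0$, counting closed dual circuits around a terminal gives $\rho\ge1/2$.

Consider the two horizontal strips above and below the terminals, and the two vertical strips in each box on either side of its terminal. If one of them has no open lengthwise crossing, there is a closed dual path of length at least $R$. For large $\beta_0$, counting paths bounds the probability of this by $\epsilon=CTR^2e^{-R}$. Otherwise, every box contains an open circuit around its terminal, and the outermost such circuits are all connected.

Condition on the outermost circuits of two boxes and on all edges not inside them. This determines whether the circuits are connected. The two interiors are independent and wired, so each terminal joins its circuit with probability at least $\rho$. Therefore
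$$\mathbb E[m_tm_{t'}]=\mathbb E[x_tx_{t'}]\ge\rho^2(1-\epsilon)\qquad(t\ne t').$$

Define the *phase* $s(\xi)=\operatorname{sign}m_1(\xi)$, breaking ties by a corner spin. For $t\ne1$ we have $\rho^2-m_1m_t\ge\rho(\rho-sm_t)/2$. Also $\rho^2-m_1m_2\ge\rho(\rho-sm_1)$. Hence $\mathbb E|m_t-\rho s|\le2\epsilon$ for all $t$.

Let $\bar\gamma$ be the following law. Draw $\xi$ from $\gamma$. Draw the terminals independently with mean $\rho s(\xi)$. Fill each box from $\gamma$, given its boundary and its terminal. Then $\mathrm{TV}(\gamma,\bar\gamma)\le T\epsilon$, and every terminal configuration has $\bar\gamma$-probability at least $C^{-T}$.

Choose $R=\lceil C(T+\log(M/\delta))\rceil$. The terminal marginals of $\gamma$ and $\bar\gamma$ then agree within a factor $1\pm\delta/(10M)$. Their conditional laws given the terminals agree within TV distance $\delta/(10M)$.

**The links.** Replace each ordinary vertex by a gadget. Replace each ordinary edge $e$ by $20D$ links between unused terminals. Choose the link couplings $J$ so that
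$$\rho^2\tanh J=\tanh\Big(\pm\frac1{10}+\frac{\Gamma_e}{20D}\Big),$$
using each sign for half of the links. Join $o$ and $o'$ to one unused terminal of each of their three neighbors, with $\rho\tanh J=1/4$. Keep the edge $oo'$ if it is present. All degrees and couplings are as required.

Links touch gadgets only at terminals. Replacing every $\gamma$ by $\bar\gamma$ therefore changes the joint law by at most $\delta$ in TV.

After this replacement, summing over the terminals of a link gives a factor proportional to $1+\rho^2u_au_{a'}\tanh J$, where $u_a,u_{a'}$ are the phases. A link at a special vertex gives the same factor with $\rho$ in place of $\rho^2$. So the phases and the two special spins have exactly the logical law.

**The pattern.** Write the boundary configuration of gadget $a$ as $u_a\xi_a^+$, where $\xi_a^+$ is independent of $u$. Unused boxes have the same form.

Given all the $\xi_a^+$ and $u$, the box interiors of different links are independent. For a link between $a$ and $a'$, their law depends on $u$ only through $(u_a,u_{a'})$. It is negated when both signs are flipped. Draw independent configurations $Y^+,Y^-$ from the laws for $(+,+)$ and $(+,-)$, and use $u_aY^{u_au_{a'}}$. A site $v$ then has spin $Y_v^+u_a$ if $Y_v^+=Y_v^-$, and $Y_v^+u_{a'}$ otherwise.

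Each draw depends on $J$ only through the product of the two terminal spins. That product is a coin with mean $\tanh(J\pm\operatorname{artanh}\rho^2)$. Links at $o,o'$ are treated in the same way, and they do not depend on $\Gamma$. This proves properties 2–4. ∎

#### The circuit and the planted seeds

Let $N$ be large. Put $r=\lceil\log_2^2N\rceil$ and $K=\lfloor\frac18\log_2N\rfloor$. Let $k$ be a power of two with $N/(2r^3)<k\le N/r^3$. For a sign vector $z$, write $\chi_A(z)=\prod_{j\in A}z_j$.

A *seed* is a triple $w=(w_0,\ell,z)$. Here $w_0$ is a sign, $\ell\in[k]$ is encoded by $\log_2k$ signs, and $z\in\{\pm1\}^r$. There are at most $2^{2r}$ seeds.

Draw the following independently and uniformly:

- subsets $A_1,\dots,A_N$ of the coordinates of $(\ell,z)$;
- subsets $B_1,\dots,B_k$ of $[r]$;
- signs $\varepsilon_1,\dots,\varepsilon_k$ and vectors $z_1,\dots,z_k\in\{\pm1\}^r$.

The *planted seeds* are $(\varepsilon_\ell,\ell,z_\ell)$ for $\ell\in[k]$. Under hypothesis $b\in\{\pm1\}$, set $q_\ell=b\chi_{B_\ell}(z_\ell)$. Define
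$$\phi_i(w)=w_0\chi_{A_i}(\ell,z),\qquad \operatorname{label}(w)=q_\ell\chi_{B_\ell}(z).$$
Every planted seed has label $b$.

Let $\mathcal C$ take a seed and a bounded number of extra random bits as input. It outputs $\phi(w)\in\{\pm1\}^N$ and a vector $y\sim\nu_{\operatorname{label}(w)}$. It can be built from $O(Nr)$ gates with fixed wiring, so that $A,B,q$ affect only the gate types. The gates leading to $\phi$ depend only on $A$.

For $f\ge1$, let $\Psi_f$ be the set of possible values of the first $N$ outputs when at most $f$ gates are wrong. This set depends only on $A$, and $|\Psi_f|\le2^{2r}(CNr)^f\le e^{3rf}$.

Let $\theta\in\mathbb R^N$ be the shortest vector with $\theta\cdot\phi(w)=6r$ for all planted $w$. Define $\theta^{(\ell)}$ in the same way, omitting the $\ell$-th planted seed.

**Lemma 5 (Planting).** *With probability at least $1-2^{-r/2}$ over $(A,\varepsilon,z_1,\dots,z_k)$, these vectors exist and the following hold.*

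1. *$\theta\cdot\phi(w)\le3r$ for every seed that is not planted.*
2. *$\theta\cdot\psi\le6r^2f$ for all $f\ge1$ and $\psi\in\Psi_f$.*
3. *$\|\theta^{(\ell)}\|\le\|\theta\|\le1$ and $\|\theta-\theta^{(\ell)}\|^2\le162r^2/N$ for all $\ell$.*
4. *If $|I|\le2K$, then $\phi_I$ takes each value in $\{\pm1\}^I$ on at least $k2^{-|I|-1}$ planted seeds.*

*Proof.* Let $\Phi$ be the $k\times N$ matrix with entries $\chi_{A_i}(\ell,z_\ell)$. Given the $z_\ell$, its columns are independent, with second-moment matrix $I_k$ and squared norm $k$. For such columns, the matrix Chernoff bound [21] gives
$$\Pr\big(\lambda_{\min}(\Phi\Phi^\top)<N/2\big)\le ke^{-N/(8k)}.$$
By Hoeffding's inequality, the vectors $(\chi_{A_i}(\ell,z))_i$ for distinct pairs $(\ell,z)$ all have inner products of magnitude at most $\sqrt{8rN}$, except with probability $2^{2r+1}e^{-4r}$. Assume both bounds. They do not involve $\varepsilon$.

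We have $\theta=6r\,\Phi^\top(\Phi\Phi^\top)^{-1}\varepsilon$, so $\|\theta\|\le6r\sqrt{2k/N}\le1$. For a sign vector $\psi$,
$$\theta\cdot\psi=6r\,\varepsilon\cdot v,\qquad v=(\Phi\Phi^\top)^{-1}\Phi\psi,\qquad\|v\|^2\le2.$$
Hoeffding's inequality in $\varepsilon$ shows that property 2 fails with probability at most $\sum_fe^{3rf-r^2f^2/4}$.

If $\psi=\phi(w_0,\ell,z)$ with $z\ne z_\ell$, then $\|v\|^2\le32kr/N\le32/r^2$. Hence $|\theta\cdot\psi|\le3r$ except with probability $2e^{-r^2/256}$. The remaining unplanted seeds have $\theta\cdot\phi=-6r$. A union bound gives property 1.

The same argument with one row omitted gives $|\theta^{(\ell)}\cdot\phi(\varepsilon_\ell,\ell,z_\ell)|\le3r$ for all $\ell$. Row $\ell$ of $\Phi$ is at distance at least $\sqrt{N/2}$ from the span of the other rows. The vector $\theta-\theta^{(\ell)}$ lies in the row space and is orthogonal to that span. Its norm is therefore at most $9r/\sqrt{N/2}$, which gives property 3.

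Except with probability $N^{2K}2^{-r}\le2^{-3r/4}$, any $2K$ of the sets $A_i$, restricted to the coordinates of $z$, are linearly independent over $\mathbb F_2$. For such $A$, the values of $\phi_I$ on the planted seeds are independent and uniform. Each count in property 4 is then too small with probability at most $\exp(-k2^{-2K}/8)$. A union bound completes the proof. ∎

Call the event in Lemma 5 *good*. Outside it, set $\theta=0$.

#### The two priors

Mask $\mathcal C$ by Lemma 3. Represent the value of each wire of $\mathcal C'$ as a product $ss'$ of two adjacent logical spins, and call $s'$ its *gauge*. The six output wires $y_j$ share one gauge $u_0$, so that $y_j=u_ju_0$.

Consider a gate with spins $s_1,\dots,s_t$, where $t\le6$. For every $\omega\in\{\pm1\}^t$ with $\omega_1=1$, add an auxiliary spin $a_\omega$, and put $I_\omega=(1+a_\omega s_1)/2$. Give the gate the penalty
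$$\sum_{j=1}^t\Big(s_1s_j-\sum_\omega\omega_jI_\omega\Big)^2+\sum_{\omega\text{ violates the gate}}I_\omega.$$
This is a nonnegative integer, and it expands into a constant plus pairwise products of spins. It can vanish only if the gate is satisfied. In that case it vanishes for exactly one choice of auxiliary spins, which is an odd function of $s_1,\dots,s_t$.

Join all spins of each gate in $H$. Add two spins $o,o'$, and give a configuration the weight
$$\exp\Big(-r^3\sum_{\text{gates}}\text{penalty}+\sum_{i=1}^N\theta_i\psi_i\Big)\,F_b(o,o',u_1,\dots,u_6).\tag{1}$$
Here $\psi_i$ is the value of the $i$-th output wire. We place $\theta_i$ on its own parallel edge between the two spins of that wire, and call this a *steering edge*. The edge $oo'$ is present exactly when $b=+1$.

Apply Lemma 4 with $D=r^{O(1)}$ and $\delta=e^{-r}$. This defines the graphs $\mathcal G_\pm$ and the two priors.

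Call two sites *close* if their blocks are within distance six in $H$, ignoring the edge $oo'$. Assign each wire's spins to the cell producing the wire, and each auxiliary spin to the cell containing its gate. Call a site *central* if one of its candidates is $o$, $o'$, or a spin of a cell decoding some $y_j$.

There is a fixed power $h\ge r^6$ of $r$ such that:

- there are at most $Nh$ sites, of which at most $h$ are central;
- at most $h$ sites are close to any given site;
- at most $h$ sites share a value of $e(v)$.

Take the largest $N$ with $Nh^2\le m$. Pad the model to $p$ sites with independent spins, which we ignore from now on. Since $N/h^5\ge m/(\log m)^C$, it suffices to treat
$$n\le\sigma^4N/h^5.\tag{2}$$

**Lemma 6 (Concentration).** *On the good event, the law (1) gives probability at least $1-Ce^{-r}$ to configurations with zero penalty and a planted seed. Conditionally on this event, the following are independent:*

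- *the seed, which is uniform among the planted seeds;*
- *the vector $(ou_0,o'u_0,y)$, which has law $\pi_b$;*
- *the gauges, which are uniform.*

*Given these and all wire values of $\mathcal C$, the masking randomness has the same law as in Lemma 3.*

*Proof.* A configuration with zero penalty is specified by the inputs of $\mathcal C'$, the gauges, and $o,o'$. Let $\Omega$ be the number of these configurations. The weight of each is $e^{\theta\cdot\phi(w)}F_b(ou_0,o'u_0,y)$, because $F_b$ is even.

A planted seed has label $b$, so Lemma 2 shows that $F_b$ averages to one for it. This gives the stated conditional law. It also shows that the planted seeds have total weight at least $\Omega2^{-2r}e^{6r}$.

By Lemma 5(1), the other seeds have total weight at most $C\Omega e^{3r}$.

For a given set of $f$ gates with positive penalty, there are at most $2^{33f}\Omega$ configurations. All of them have $\psi\in\Psi_f$, by Lemma 3(3). By Lemma 5(2), the configurations with positive penalty have total weight at most
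$$C\Omega\sum_{f\ge1}\big(2^{33}Nh\,e^{6r^2-r^3}\big)^f\le\Omega.$$
Comparing the three weights proves the lemma. ∎

Call a record *ideal* if it equals $(\zeta_vu_{\kappa_v})_v$, with $u$ drawn from the conditional law in Lemma 6. On the good event, a true record and an ideal record are within TV distance $Ce^{-r}$.

Both laws are invariant under a global sign flip. After the erasures of Lemma 1, they can therefore differ only when at least two sites are revealed. Replacing all $n$ erased records by ideal ones costs at most
$$n(Nh/\sigma^2)^2\cdot Ce^{-r}=o(1)\tag{3}$$
in TV.

#### What an erased record reveals

Now let $S$ denote the set of revealed sites in one record. Let $S^\circ$ consist of the sites of $S$ that are close to another site of $S$, and put $j=|S^\circ|$. For every constant $a\ge1$ and every site $v$,
$$\mathbb E\big[a^j\,\mathbf 1\{v\in S^\circ\}\big]\le C_ah^2\sigma^{-4}.\tag{4}$$

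To see this, call a site together with at least one other site close to it a *star*. A graph without isolated vertices has a spanning forest of stars, so $S^\circ$ is a disjoint union of stars. Give a star of size $t$ the weight $(a/\sigma^2)^t$. The stars with a given center have total weight at most $2a^2h\sigma^{-4}$. Summing over families of stars, one of which contains $v$, bounds the left side of (4) by
$$2a^2h^2\sigma^{-4}\exp(2a^2Nh^2\sigma^{-4}).$$
Since $Nh^2\le\sigma^4$, this proves (4).

Call $S$ *exceptional* if $j>K$ or if it contains at least four central sites. By (2), and by (4) with $a=2^{32}$, the probability that some record is exceptional is at most
$$Cn\cdot Nh\cdot h^2\sigma^{-4}2^{-32K}+n(h/\sigma^2)^4=o(1).\tag{5}$$

Let $I$ be the set of $i$ such that a site of $S^\circ$ has a candidate in the cell decoding $\phi_i$. Then $|I|\le2j$. The *transcript* of an ideal record consists of $S$ and, unless $S$ is exceptional, two further items:

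- the vector $\phi_I(w)$ for the record's seed;
- the coins used by those $v\in S^\circ$ for which $e(v)$ is a steering edge.

Let $O$ be the list of all $n$ transcripts. Its law depends only on $A$ and the planted seeds, and not on $B$ or $b$. Outside the good event, let $O$ be a fixed symbol.

**Lemma 7 (Simulation).** *On the good event, a nonexceptional erased ideal record can be generated exactly from its transcript and $(A,B,q)$, by a rule that does not use $b$.*

*Proof.* Condition on the pattern, on all wire values of $\mathcal C'$, and on $(ou_0,o'u_0)$. Each site is then an odd function of the gauges within distance three of its block. The sites of $S\setminus S^\circ$ are therefore independent uniform signs, independent of the sites of $S^\circ$.

Generate the pattern on $S^\circ$ by Lemma 4(4). The steering coins are in the transcript, and the laws of the other coins are determined by $(A,B,q)$.

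It remains to generate at most $K$ logical spins. They are functions of uniform gauges, of the wires of at most $K$ cells, and possibly of $ou_0$ and $o'u_0$. By Lemma 3(2), it suffices to have $\phi_I(w)$ and at most three coordinates of $(ou_0,o'u_0,y)$, one for each central site. By Lemmas 2 and 6, those coordinates are independent of the seed, and their law does not depend on $b$. ∎

**Lemma 8 (The labels are hidden).** *Under (2), the laws of $(A,B,q,O)$ for $b=+1$ and $b=-1$ are at TV distance $o(1)$.*

*Proof.* Fix $\ell$, and condition on $A$, on $\varepsilon$, and on $z_{\ell'}$ for all $\ell'\ne\ell$. Let $Q_z$ be the law of one transcript when $z_\ell=z$. Let $\bar Q$ be its law when the seed is uniform among the other $k-1$ planted seeds and the steering vector is $\theta^{(\ell)}$. The law $\bar Q$ does not depend on $z$.

Suppose that $z$ makes the event good, and put $\Delta=\theta-\theta^{(\ell)}$. Write $\Delta_v$ for the coordinate of $\Delta$ on $e(v)$, or zero if $e(v)$ is not a steering edge.

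Condition also on a nonexceptional $S$. The law of $\phi_I$ under $Q_z$ is a mixture of its law under $\bar Q$ with a point mass of weight $1/k$. By Lemma 5(4), every value has $\bar Q$-probability at least $2^{-|I|-2}$. This part of the transcript therefore has $\chi^2$-divergence at most $4^{j+1}/k^2$, and zero if $j=0$.

Each coin of a site $v$ has $\chi^2$-divergence at most $C\Delta_v^2$. The coins and the seed are independent, so the total divergence given $S$ is at most
$$C^j\sum_{v\in S^\circ}(k^{-2}+\Delta_v^2).$$
Average over $S$, using (4), Lemma 5(3) and (2):
$$\chi^2(Q_z\|\bar Q)\le\frac{Ch^2}{\sigma^4}\Big(\frac{Nh}{k^2}+h\|\Delta\|^2\Big)\le\frac{Ch^4}{N\sigma^4}\le\frac1n.$$

Let $R_z=dQ_z^{\otimes n}/d\bar Q^{\otimes n}$ for good $z$, and let $R_z=0$ otherwise. Then $\mathbb E_{\bar Q^{\otimes n}}R_z^2\le e$. The set $B_\ell$ is uniform and independent of $z_\ell$, of $O$, and of everything we conditioned on. Parseval's identity in $z$ gives
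$$\mathbb E_{B_\ell}\,\mathbb E_{\bar Q^{\otimes n}}\big(\mathbb E_z[\chi_{B_\ell}(z)R_z]\big)^2=2^{-r}\,\mathbb E_z\,\mathbb E_{\bar Q^{\otimes n}}R_z^2\le e\,2^{-r}.$$
Apply Cauchy–Schwarz, remove the conditioning, and add the probability that the event is not good. This yields
$$\mathbb E\,\Big|\mathbb E\big[\chi_{B_\ell}(z_\ell)\mid A,B,\varepsilon,O,(z_{\ell'})_{\ell'\ne\ell}\big]\Big|\le3\cdot2^{-r/2}.$$

We may therefore replace the $k$ signs $\chi_{B_\ell}(z_\ell)$ by independent uniform signs, one at a time. Jointly with $(A,B,O)$, the total TV cost is at most $3k2^{-r/2}=o(1)$. Since $q_\ell=b\chi_{B_\ell}(z_\ell)$, the law after these replacements does not depend on $b$. ∎

By Lemmas 5–8 and the bounds (3) and (5), the erased tables under the two priors are at TV distance $o(1)$ as $m\to\infty$. For uniform $b$, their mutual information with $b$ is then $o(1)$. Lemma 1 gives $I(b;\tilde X)=o(1)$. By Fano's inequality, every test has error $1/2-o(1)$. This proves Theorem 1. ∎

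### A.2 Proof of Theorem 2

In this proof, the positive constants $c,C$ may depend on $d,\alpha,\beta$. We use two preliminary facts.

First, for $|A|\le t$, the product of the entries of a privatized record over $A$ is unbiased for $\mathbb E\prod_{i\in A}x_i$. Its variance is at most $(1+\sigma^2)^t$. For $t\le4$, the median of means therefore estimates all these moments within $\epsilon$, with probability at least $3/4$, from $C\sigma^{2t}\epsilon^{-2}\log p$ records.

Second, each spin takes either value with probability at least $c$, given all the other spins. Every configuration of $2d$ spins thus has probability bounded below by a constant. Hence
$$\mathbb E(\delta\cdot x)^2\ge c\|\delta\|^2\quad\text{whenever $\delta$ has at most $2d$ nonzero entries.}\tag{6}$$

**Part 1.** Let $\hat m_{ij}$ estimate the pair moments within $\epsilon$. Let $\hat J$ maximize $\sum_{i<j}J'_{ij}\hat m_{ij}-\log Z(J')$ over $J'$ in the class, and put $\Delta=\hat J-J$. Optimality gives
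$$\mathrm{KL}(P_J\|P_{\hat J})\le\epsilon\|\Delta\|_1.$$

Color the union of the two graphs properly with $2d+1$ colors. Under both models, the spins of one color are independent given the other spins. By the chain rule, the divergence is at least the sum of the expected single-spin conditional divergences over that color.

All local fields are bounded, so the term for spin $i$ is at least $c\,\mathbb E(\Delta_i\cdot x)^2$, where $\Delta_i$ is row $i$ of $\Delta$. Averaging over colors and using (6), we obtain
$$c\|\Delta\|_2^2\le\epsilon\|\Delta\|_1\le\epsilon\sqrt{dp}\,\|\Delta\|_2.\tag{7}$$
If $\epsilon$ is a small multiple of $p^{-1/2}$, then $\|\Delta\|_2<\alpha$, so the two graphs agree.

**Part 2.** Fix a vertex $i$, and put $z_j=x_ix_j$ for $j\ne i$. Split each admissible row of couplings as $a=a'+a''$, where $a'$ and $a''$ have disjoint supports of size at most three. Define
$$T_j(a)=\mathbb E\big[z_j\big(e^{-2a'\cdot z}+e^{-2a''\cdot z}\big)\big].$$
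The integrand has degree at most four in $z$, and hence also in $x$. Its coefficients have bounded sum. So $C\sigma^8\log p$ records estimate all $T_j(a)$ to any fixed accuracy.

Let $\delta=J_i-a$. Averaging over $x_i$ first gives
$$T_j(a)=\mathbb E\left[x_j\sinh(\delta\cdot x)\,\frac{2\cosh((a'-a'')\cdot x)}{\cosh(J_i\cdot x)}\right].$$
Thus $T_j(J_i)=0$ for all $j$. By (6), $\sum_j\delta_jT_j(a)\ge c\|\delta\|^2$. It follows that $\max_j|T_j(a)|\ge c\alpha$ whenever $a$ has the wrong support.

An admissible row that minimizes the estimate of $\max_j|T_j(a)|$ therefore has the neighborhood of $i$ as its support.

**Part 3.** Suppose $d\le3$. The conditional log-likelihood of a row $a$ is $x_i\,a\cdot x-\log(2\cosh(a\cdot x))$. It is quadratic in $x$, because every even function of three signs is quadratic. Its expectation can therefore be estimated to any fixed accuracy from $C\sigma^4\log p$ records. By (6), the true row exceeds every row with the wrong support by at least $c\alpha^2$. Maximizing the estimate recovers the neighborhood.

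Finally, suppose the couplings lie in a finite set. Let $\delta_0$ be the smallest gap between its elements, including zero. Then $\|\Delta\|_1\le\|\Delta\|_2^2/\delta_0$. So (7) forces $\Delta=0$ as soon as $\epsilon<c\delta_0$, which takes $C\sigma^4\log p$ records. ∎
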